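# POLYNOMIALLY MANY LIFT-AND-PROJECT CUTS SOLVE LINEARLY CONSTRAINED MIXED INTEGER BILINEAR PROBLEMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded mixed integer bilinear problem becomes a mixed integer linear program (MILP) when its integer variables are written in binary and the products are linearized. We add the linearized products of pairs of bits and study lift-and-project cuts, each obtained from the disjunction on a single bit. If the constraints are linear and the number of original variables is fixed, then every valid bilinear inequality follows exactly from polynomially many such cuts, and the cuts can be computed in polynomial time. In any dimension, these cuts simulate split cuts with arbitrary coefficients, and semidefinite inequalities on the bits, with polynomial overhead. The added products cannot be omitted. Without them, an instance with two continuous and two integer variables needs branch-and-cut proofs of size exponential in the number of bits.

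**Key words.** bilinear problems, binary expansion, lift-and-project cuts, split cuts, fixed dimension

**AMS subject classifications.** 90C11, 90C26, 90C60

## 1. Introduction.

We study the problem

$$\begin{aligned}\min\quad & x^TQy+c^Tx+q_0(y)\\ \text{s.t.}\quad &(x,y)\in P:=\{(x,y)\in\mathbb R^m\times\mathbb R^n: Ax+Gy\le h\},\\ & y\in\mathbb Z^n.\end{aligned}\tag{BLP}$$

The data are rational and $q_0$ has degree at most two. The system defining $P$ includes bounds $0\le x\le a$ and $0\le y\le b$, where $b$ is a positive integer vector. No convexity is assumed.

Gupte, Ahmed, Cheon, and Dey [19] solve mixed integer bilinear problems by expanding $y$ in binary, applying McCormick's inequalities [26] to each product of a bit and a continuous variable, and calling a MILP solver. They determine the convex hull of one expanded term. They close by suggesting that cuts which combine the expansion with the constraints could widen the scope of the method. The underlying question is how much is lost when a nonlinear problem in general integers is handed to the tools of 0-1 linear programming.

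Earlier work on binary expansion is mixed. Owen and Mehrotra [27] show that branching on bits can be much worse than branching on the original variables. Binarization can strengthen split closures [6, 12], and its effect on sequential convexification is studied in [1]. Lift-and-project cuts on single bits reach the convex hull after finitely many steps [3], but the general bound on their number is exponential in the number of bits.

Fixed dimension is a natural test, because specialized algorithms are polynomial there. For linear problems this is Lenstra's theorem [23]. For quadratic objectives it was proved in the plane by Del Pia and Weismantel [15], and recently in every fixed dimension by Ari and Hildebrand [2] and by Wei; see [14], which also treats mixed integer problems. The cutting plane results that we know of concern linear problems and use general disjunctions. Integer infeasibility has Chvátal–Gomory proofs of bounded length in fixed dimension [8], and split cuts give a polynomial algorithm in the plane [4]. Recent work on split closures and split rank is in [5]. In the original space, no finite sequence of split cuts need suffice, even with two integer variables and one continuous variable [10].

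We show that a small addition to the formulation of [19] makes the simplest cuts sufficient. The addition consists of the linearized products of pairs of bits, and it does not depend on the objective. Our main result, Theorem 2.2, states that for fixed $m$ and $n$, polynomially many lift-and-project cuts then close the entire integrality gap of (BLP). No branching is needed. For linear objectives, and for disjointly constrained bilinear problems, only $n$ has to be fixed. Polynomial solvability of these problems is known. What is new is that cuts on single bits suffice, and we know of no earlier result of this kind even for a linear objective.

The main tool holds in every dimension. After polynomially many cuts, the linearized square of a given integer form is nonnegative and can serve as a penalty for an equation. This yields polynomial simulations of split cuts, semidefinite inequalities, and products of constraints (Corollary 3.5). The closest earlier simulation that we know of is due to Grigoriev, Hirsch, and Pasechnik [18]. It treats Chvátal–Gomory proofs with polynomially bounded coefficients and uses an additional division rule.

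Section 2 gives the formulations and the main theorem. Section 3 develops the simulation, and section 4 proves the theorem. Section 5 shows that the theorem fails without the products of bits. Section 6 lists what remains open.

A *literal* is a bit $z_i$ or its complement $1-z_i$. An *integer form* is an affine function of the bits with integer coefficients. For an integer form $t$ we put $\bar t:=-1-t$, so that $t\ge0\ \vee\ \bar t\ge 0$ is a split disjunction. For a parallelepiped $B$, we write $3B$ for its dilation by a factor of three about its center. Sizes and running times refer to binary encoding.

## 2. MILP formulations.

**2.1. Products of bits.** Write each $y_j$ in binary using $\lfloor\log_2b_j\rfloor+1$ bits, and list all the bits as $z_1,\dots,z_K$. From now on $y$ is also regarded as a linear function of $z$. The product of a bit $z_i$ and a variable $\xi\in[0,u]$ is modeled by a continuous variable $[\xi z_i]$ satisfying

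$$[\xi z_i]\ge0,\qquad [\xi z_i]\le uz_i,\qquad [\xi z_i]\le\xi,\qquad [\xi z_i]\ge\xi+uz_i-u. \tag{2.1}$$

The formulation of [19], denoted (B-BLP), consists of $(x,y)\in P$, $z\in\{0,1\}^K$, and (2.1) for all products $x_lz_i$. We denote by (Q-BLP) the formulation that also includes (2.1) for the $K(K-1)/2$ products of distinct bits. Its linear programming (LP) relaxation is $R_0$.

Let $\mathcal Q$ be the space of polynomials of degree at most two in $(x,z)$ that have no monomial $x_lx_{l'}$. A polynomial in $\mathcal Q$ is linearized by replacing $z_i^2$ with $z_i$ and every other product with its variable. An inequality $f\ge0$ over a relaxation always refers to the linearization of $f$. The term *affine* is reserved for polynomials of degree at most one, except in section 5.

If $z_i=\epsilon\in\{0,1\}$, then (2.1) forces $[\xi z_i]=\epsilon\xi$. This gives the following fact, which we use repeatedly.

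> **(F)** If two polynomials in $\mathcal Q$ agree after the substitution $z_i=\epsilon$, then their linearizations agree on $R_0\cap\{z_i=\epsilon\}$.

**2.2. Elementary cuts.**

DEFINITION 2.1. *Let $R\subseteq R_0$ be a rational polytope. An* elementary cut *for $R$ is an inequality that, for some $i$, is valid for both $R\cap\{z_i=0\}$ and $R\cap\{z_i=1\}$. A* derivation *of $f\ge0$ from $R$ is a sequence of inequalities ending with $f\ge0$, each of which is an elementary cut for $R$ intersected with its predecessors.*

These are the unstrengthened lift-and-project cuts of [3]. An inequality implied by the current relaxation is trivially such a cut, and we count it in the length. Each step can be checked by solving two LPs.

THEOREM 2.2. *Fix $n$. Let $f(x,y)=x^TQy+c^Tx+q_0(y)$ be rational and nonnegative on $P\cap(\mathbb R^m\times\mathbb Z^n)$, where $\deg q_0\le 2$. Assume that one of the following holds.*

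1. *The number $m$ is also fixed.*
2. *The function $f$ is affine.*
3. *The function $q_0$ is affine and $P=P_x\times P_y$.*

*Then a derivation of $f\ge0$ from $R_0$ can be computed in time polynomial in the size of $P$ and $f$. In particular, the number of cuts and the size of their coefficients are polynomially bounded.*

Take for $f$ the objective of a feasible instance of (BLP) minus its optimal value, which is a rational number of polynomial size. After the cuts of Theorem 2.2 are added, the LP bound equals the optimal value.

## 3. General cuts from elementary cuts.

In this section $m$ and $n$ are arbitrary and $R\subseteq R_0$ is a rational polytope. By complementing bits, any integer form can be written as

$$t=\sum_{i=1}^K\pi_i\zeta_i-\pi_0,\qquad \zeta_i\in\{z_i,1-z_i\},\quad 0\le \pi_i<2^\beta\ \ (i\ge1),\tag{3.1}$$

with integers $\pi_0,\dots,\pi_K$ and $\beta\ge1$.

**3.1. Squares of integer forms.** For $g=-1$, the inequalities below are those of Boros and Hammer [7]. An induction that adds one literal at a time appears in [18] for small coefficients. The doubling step handles large coefficients, and the function $g$ brings in the continuous variables.

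PROPOSITION 3.1. *Let $t$ be as in (3.1), and let $g(x,z)$ be a rational affine function with $|g|\le1$ on $R$. Then $t^2+gt\ge0$ has a derivation from $R$ of length $O(K^2\beta)$, computable in polynomial time.*

*Proof.* Horner's rule, applied to the binary digits of the $\pi_i$, gives forms
$$T_0=0,\ T_1,\ \dots,\ T_L=\sum_i\pi_i\zeta_i.$$
Each $T_j$ is either $2T_{j-1}$ or $T_{j-1}$ plus a literal. There are at most $K$ consecutive additions, and $L\le(K+1)\beta$.

Define sets of integers backwards from $W_L=\{\pi_0\}$. If step $j$ is an addition, let $W_{j-1}=W_j\cup(W_j-1)$. If it is a doubling, let $W_{j-1}=\{\lfloor w/2\rfloor,\lceil w/2\rceil:w\in W_j\}$. The first operation increases the diameter $D$ by one. The second replaces it by at most $D/2+1$. Hence every $W_j$ has diameter at most $2K+2$.

Put $H(\tau,g'):=\tau^2+g'\tau$. For $j=0,\dots,L$ in turn, we derive

$$H(T_j-w,g')\ge0\qquad\text{for all } w\in W_j,\ g'\in\{g,0,1\}.\tag{3.2}$$

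For $j=0$ these inequalities hold on $R$, because $w^2-g'w\ge w^2-|w|\ge0$.

Suppose that $T_j=T_{j-1}+\zeta$. By (F), $H(T_j-w,g')$ agrees with $H(T_{j-1}-w,g')$ on the face $\zeta=0$. It agrees with $H(T_{j-1}-(w-1),g')$ on the face $\zeta=1$. So (3.2) is an elementary cut.

Suppose that $T_j=2T_{j-1}$. Put $\sigma=T_{j-1}-\lfloor w/2\rfloor$ and $\tau=T_{j-1}-\lceil w/2\rceil$. Then $\sigma+\tau=T_j-w$, and $\sigma-\tau$ is the constant $0$ or $1$. The identity
$$H(\sigma+\tau,g')=H(\sigma,g')+H(\tau,g')+2H(\tau,\sigma-\tau)$$
shows that (3.2) is implied by earlier inequalities.

The case $j=L$, $g'=g$ is the assertion. ∎

Thus, for every integer form $e$ and every rational affine function $\ell$, we can derive

$$e^2\ge0\qquad\text{and}\qquad \ell e+Me^2\ge0,\tag{3.3}$$

where $M>0$ is any rational upper bound for $|\ell|$ on $R$.

**3.2. Replacing an inequality by equations.** A square can penalize an equation, but not an inequality. We therefore break each side of a split into polynomially many equations. The underlying decomposition of a threshold function by leading digits is known in circuit complexity [20]. We need the additional fact that elementary cuts can reassemble the cases.

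PROPOSITION 3.2. *For $t$ as in (3.1), one can compute in polynomial time sets $\mathcal E(t)$ and $\mathcal E(\bar t)$ of $O(K^2\beta)$ integer forms with the following properties.*

1. *For $t'\in\{t,\bar t\}$ and $e\in\mathcal E(t')$, we have $t'-e\ge0$ on $[0,1]^K$.*
2. *Let $F\in\mathcal Q$ and $M\ge 0$. If $F+Me^2\ge0$ has been derived for every $e\in\mathcal E(t)\cup\mathcal E(\bar t)$, then $F\ge0$ follows by $O(K^2\beta)$ further elementary cuts, computable in polynomial time.*

*Proof.* Expand the coefficients in binary and relabel the literals, allowing repetitions, to get
$$t=\sum_{j=1}^L2^{p_j}\zeta_j-\pi_0,\qquad p_1\ge\dots\ge p_L.$$
Each exponent occurs at most $K$ times, so $L\le K\beta$. For a *state* $(j,w)$, put
$$e_{j,w}=\sum_{i\le j}2^{p_i}\zeta_i-w,\qquad \rho_j=\sum_{i>j}2^{p_i}.$$
On the cube, $t-e_{j,w}$ lies between $w-\pi_0$ and $w-\pi_0+\rho_j$. Call the state *open* if $w-\pi_0<0\le w-\pi_0+\rho_j$. No state with $j=L$ is open.

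Start from $(0,0)$, and give every open state $(j,w)$ the successors $(j+1,w)$ and $(j+1,w+2^{p_{j+1}})$. In a state reached at level $j<L$, the number $w$ is a multiple of $2^{p_{j+1}}$. Since $\rho_j<2K\cdot2^{p_{j+1}}$, at most $2K$ of these states are open. So $O(K^2\beta)$ states are reached in all.

Consider a reached state that is not open. If $w-\pi_0\ge0$, put $e_{j,w}$ in $\mathcal E(t)$. Otherwise $w-\pi_0+\rho_j\le-1$, and we put $-e_{j,w}$ in $\mathcal E(\bar t)$. This gives property 1.

For property 2, we derive $F+Me_{j,w}^2\ge0$ for the reached open states in decreasing order of $j$. The form $e_{j,w}$ agrees with the form of its first successor when $\zeta_{j+1}=0$, and with that of its second when $\zeta_{j+1}=1$. By (F), the inequality is an elementary cut. Since $e_{0,0}=0$, the last one is $F\ge0$. ∎

We apply this construction to one fixed member of each pair $\{t,\bar t\}$, so that $\mathcal E(t)$ is unambiguous.

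**3.3. Case analyses.** A *guard* is a finite set $C$ of integer forms. Its *region* is the set where all these forms are nonnegative, and $R[C]$ is the part of $R$ in that region.

DEFINITION 3.3. *A guard $C=\{t_1,\dots,t_r\}$ is* basic *for $f\in\mathcal Q$ if*

$$f=f_0+\sum_{i=1}^rt_ig_i,\tag{3.4}$$

*where $f_0\in\mathcal Q$, each $g_i$ is affine, and $f_0,g_1,\dots,g_r$ are nonnegative on $R[C]$. A* case analysis *for $f$ is a sequence of guards ending with the empty guard. Each guard is either basic, with a rational representation (3.4) supplied, or contains*

$$(C'\setminus\{t\})\cup(C''\setminus\{\bar t\})\tag{3.5}$$

*for two specified earlier guards $C',C''$ and a specified integer form $t$. The* width *is the largest cardinality of a guard.*

We call (3.5) *resolving on $t$*. A guard $C$ is basic whenever $f\ge0$ on $R[C]$, and in particular whenever $R[C]$ is empty.

PROPOSITION 3.4. *For every fixed bound on the width, a case analysis for $f$ can be converted in polynomial time into a derivation of $f\ge0$ from $R$.*

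*Proof.* We choose one number $M$, and for every guard $C=\{t_1,\dots,t_r\}$ in the sequence we derive

$$f+M\sum_{i=1}^re_i^2\ge0\qquad\text{for all }(e_1,\dots,e_r)\in\mathcal E(t_1)\times\dots\times\mathcal E(t_r).\tag{3.6}$$

There are polynomially many such inequalities, because the width is bounded. For the empty guard, (3.6) is $f\ge0$. We begin by deriving $e^2\ge0$ for all the forms $e$ involved.

*Basic guards.* Write $g_0:=f_0$. By LP duality, we can compute $\mu_{ij}\ge0$ such that
$$g_i-\sum_{j=1}^r\mu_{ij}t_j\ge0\quad\text{on }R,\qquad i=0,\dots,r.$$
Since $R$ is bounded, this is possible also when $R[C]$ is empty. Fix $e_1,\dots,e_r$, and put $\hat g_i=g_i-\sum_j\mu_{ij}e_j$. Each $t_j-e_j$ is nonnegative on the cube, so $\hat g_i\ge0$ on $R$. Substitution in (3.4) gives

$$f=\hat g_0+\sum_{i=1}^r(t_i-e_i)\hat g_i+\sum_{j=1}^r\ell_je_j,\qquad \ell_j:=\mu_{0j}+g_j+\sum_{i=1}^r\mu_{ij}(t_i-e_i).\tag{3.7}$$

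An affine function of $z$ that is nonnegative on the cube is a nonnegative combination of $1$ and literals. For a literal $\zeta$ and $i\ge1$, the inequality $\zeta\hat g_i\ge0$ is an elementary cut by (F). So we can derive $(t_i-e_i)\hat g_i\ge0$.

The functions $\ell_j$ are affine. Let $M>0$ bound all the $|\ell_j|$ on $R$, over all basic guards and all choices of the $e_i$. The multipliers come from LPs over the given polytope $R$, so $M$ can be chosen of polynomial size. Now (3.3) and (3.7) give (3.6).

*Resolved guards.* Let $C$ contain (3.5). Fix $e_1,\dots,e_r$ for $C$, and let $F$ be the left side of (3.6). For $e\in\mathcal E(t)$, the inequality $F+Me^2\ge0$ follows from one of the inequalities for $C'$ by adding squares. For $e\in\mathcal E(\bar t)$, it follows in the same way from $C''$. Proposition 3.2 gives $F\ge0$. This step does not change $M$, so the coefficients do not grow along the sequence. ∎

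COROLLARY 3.5. *In any dimension, each of the following rational inequalities has a derivation from $R$ that is computable in polynomial time.*

1. *$\ell^2\ge0$, for an affine function $\ell(z)$.*
2. *Any split cut for $R$, given together with its split $t\ge0\vee\bar t\ge0$ on the bits.*
3. *$\ell g\ge0$, for affine functions $\ell(z)$ and $g(x,z)$ that are nonnegative on $R$.*

*Proof.* After scaling, $\ell$ is an integer form. Part 1 is (3.3). In part 2 the guards $\{t\}$ and $\{\bar t\}$ are basic. In part 3 the guard $\{\ell\}$ is basic and $R[\{\bar\ell\}]$ is empty. In both cases one resolution step completes a case analysis of width one. ∎

The corollary can be applied to each cut of a sequence, with $R$ defined by the earlier cuts of that sequence. The overhead is therefore polynomial regardless of rank. This covers Chvátal–Gomory and Gomory mixed integer cuts on the bits, and Lovász–Schrijver semidefinite cuts [24] given with rational certificates.

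*Remark 1.* For a pure 0-1 problem, an elementary cut is obtained by multiplying two nonnegative combinations of earlier inequalities by $z_i$ and $1-z_i$, adding, and using $z_i^2=z_i$. All polynomials involved have degree at most three. So the degree three Lovász–Schrijver calculus of [18], with rational multipliers, polynomially simulates Chvátal–Gomory proofs with arbitrary coefficients. No division rule is needed.

## 4. Fixed dimension.

Now $n$ is fixed and $R=R_0$. All guards in this section consist of affine functions of $y$ with integer coefficients, and we regard their regions as subsets of $\mathbb R^n$. By Proposition 3.4, it suffices to construct in polynomial time a case analysis whose width is bounded in terms of $n$.

We use the following algorithmic form of the flatness theorem.

PROPOSITION 4.1 (Lenstra [23]). *For fixed $n$ there are a constant $\omega$ and a polynomial time algorithm for the following task. The input is a nonempty rational polytope in $\mathbb R^m\times\mathbb R^n$, with $m$ arbitrary, whose projection $Y$ onto $\mathbb R^n$ has no integer point in its interior. The output is a primitive vector $\pi\in\mathbb Z^n$ with $\max_Y\pi^Ty-\min_Y\pi^Ty\le\omega$.*

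**4.1. Quadratics that are nonnegative on integer points.** Such a quadratic may be negative on much of the polytope. We show that the integer points nevertheless lie in few pieces on which nonnegativity is evident.

A *monotone box* for a quadratic $q$ is a rational parallelepiped $\{p+\sum_{i=1}^d\theta_iw_i:\theta\in[0,1]^d\}$, with $d\ge0$ and linearly independent $w_i$, on which

$$q=q(p)+\sum_{i=1}^dq_i(\theta_i),\qquad q(p)\ge0,\quad q_i(0)=0,\quad q_i\text{ nondecreasing on }[0,1].\tag{4.1}$$

The next proof combines known devices: geometric subdivision near the boundary [9], covers by parallelepipeds [2], and diagonalization together with subdivision or flatness [13, 22].

PROPOSITION 4.2. *Let $Y\subset\mathbb R^n$ be a rational polytope, and let $q$ be a rational polynomial of degree at most two that is nonnegative on $Y\cap\mathbb Z^n$. For fixed $n$, one can compute in polynomial time monotone boxes that are contained in $Y$ and cover $Y\cap\mathbb Z^n$.*

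*Proof.* We first record a diagonalization with bounded distortion.

*Claim 1.* There is an integer $\kappa=\kappa(n)$ with the following property. For every rational symmetric $n\times n$ matrix $S$, one can compute an invertible rational $U$ such that $U^TSU$ is diagonal and $\|U\|_\infty,\|U^{-1}\|_\infty\le\kappa$.

Let $\mu=\max|S_{ij}|$, and assume $\mu>0$. If $|S_{ii}|\ge\mu/2$ for some $i$, let $w$ be the $i$th unit vector. Otherwise $|S_{ij}|=\mu$ for some $i\ne j$. Then let $w$ be the sum of the $i$th and $j$th unit vectors, so that $|w^TSw|\ge\mu$. Replace the $i$th basis vector by $w$, and subtract multiples of $w$ from the others to make them $S$-orthogonal to $w$. In both cases the multipliers have absolute value at most two. This change of basis and its inverse have bounded norm. Induction on the remaining block proves the claim. ⋄

We use induction on $n$, the case $n=0$ being trivial. It suffices to cover $Y\cap\mathbb Z^n$, in polynomial time, by monotone boxes in $Y$ and rational hyperplanes. Indeed, the integer points of a hyperplane, if there are any, can be parametrized by $\mathbb Z^{n-1}$, and induction applies there. In particular, we may assume that $Y$ is full dimensional.

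*Step 1: boxes with $3B\subseteq Y$.* The polynomially many $n$-simplices spanned by vertices of $Y$ cover $Y$. Take one, record its facet hyperplanes, and let $\lambda_0,\dots,\lambda_n$ be its barycentric coordinates. At its remaining integer points, every $\lambda_i$ is at least $2^{-L}$, for a computable and polynomially bounded $L$.

Cut each interval $[2^{-j},2^{1-j}]$, $1\le j\le L$, into $2n+2$ equal parts. For each choice of $n$ barycentric coordinates, form all products $B$ of such parts, and keep those with $3B\subseteq Y$.

The kept boxes cover the remaining integer points of the simplex. To see this, take such a point, and suppose that $\lambda_0$ is its largest coordinate, so that $\lambda_0\ge1/(n+1)$. Let $B$ be a product in the coordinates $\lambda_1,\dots,\lambda_n$ that contains the point. Moving from the point to any point of $3B$ changes $\lambda_i$ by at most $\lambda_i/(n+1)$ for $i\ge1$. It therefore changes $\lambda_0$ by at most $1/(n+1)$. So $3B$ lies in the simplex.

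*Step 2: making $q$ separable.* For a kept box, choose affine coordinates $\xi$ in which $B=[-1,1]^n$. Apply Claim 1 to the Hessian of $q$ in these coordinates, and put $u=U^{-1}\xi$. Then $q$ is a sum of univariate quadratics in $u_1,\dots,u_n$.

Cover $B$ by the cubes that meet it in a grid of side $1/\kappa$ in the coordinates $u$. Their number is bounded in terms of $n$. If $B'$ is such a cube, every point of $3B'$ is within $\ell_\infty$-distance $2$ of $B$ in the coordinates $\xi$. Hence $3B'\subseteq3B\subseteq Y$.

*Step 3: making $q$ monotone.* Suppose that the $i$th univariate quadratic has degree two, and let $u_i^*$ be its critical point. Record the hyperplane $u_i=u_i^*$. At the other integer points of $Y$ we have $2^{-L'}\le|u_i-u_i^*|\le2^{L'}$, for a polynomially bounded $L'$. Intersect the $i$th side of $B'$ with each of the intervals $u_i^*\pm[2^j,2^{j+1}]$, $|j|\le L'$. If the $i$th quadratic has degree at most one, leave that side whole.

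The products of the resulting intervals are polynomially many boxes $B''$. Those of lower dimension lie in hyperplanes, which we record. Each of the others satisfies $3B''\subseteq3B'\subseteq Y$. Moreover, $q$ is monotone in each coordinate on $3B''$, because no subdivided side is longer than its distance from the critical point.

*Step 4: a monotone box or a flat box.* Let $p$ be the vertex of $B''$ from which each univariate summand is nondecreasing along its edge. If $q(p)\ge0$, then $B''$ is a monotone box.

If $q(p)<0$, consider the reflected box $2p-B''$. It lies in $3B''\subseteq Y$, and monotonicity gives $q\le q(p)<0$ throughout it. So it contains no integer point, and Proposition 4.1 gives an integer direction in which it has width at most $\omega$. The box $B''$ has the same width in that direction. Its integer points therefore lie on at most $\omega+1$ hyperplanes, which we record. ∎

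**4.2. From covers to case analyses.** A derivation must also account for the fact that the pieces of a cover miss no feasible point. The next two propositions do this with bounded width. In both, $m$ is arbitrary.

PROPOSITION 4.3. *Let $C$ be a guard, and let $g(x,y)$ be a rational affine function that is nonnegative at all feasible points of* (BLP) *with $y$ in the region of $C$. For fixed $n$, one can compute in polynomial time a tree of splits on $y$, of size bounded in terms of $n$, such that $g\ge0$ on $R_0[C\cup C']$ for the set $C'$ of branching forms of each leaf.*

*Proof.* We follow Lenstra's recursion. At a node, let $\Lambda$ be the affine subspace defined by the equations imposed in the recursion so far. We maintain that $\Lambda\cap\mathbb Z^n$ is nonempty. Let $P'$ be the part of $P$ that satisfies $C$ and the branching inequalities. If $g\ge0$ on $P'$, the node is a leaf.

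Otherwise let $Y$ be the projection of $P'\cap\{g\le0\}$ onto the $y$-space. Every relative interior point of $Y$ is the projection of a point of $P'$ with $g<0$, so it is not integral. In particular $\dim\Lambda\ge1$.

Apply Proposition 4.1 in lattice coordinates of $\Lambda$. It gives an affine function $\pi$ that maps $\Lambda\cap\mathbb Z^n$ onto $\mathbb Z$ and has bounded range on $Y$. A basis of the integer vectors parallel to $\Lambda$ extends to a basis of $\mathbb Z^n$, so $\pi$ can be written with integer coefficients in $y$. Let $\alpha=\lceil\min_Y\pi\rceil$ and $\alpha'=\lfloor\max_Y\pi\rfloor$. Branch into the cases
$$\pi\le\alpha-1,\quad\pi=\alpha,\ \dots,\ \pi=\alpha',\quad\pi\ge\alpha'+1.$$
The two outer cases miss $Y$ and are leaves. In the others the dimension of $\Lambda$ drops. ∎

PROPOSITION 4.4. *Suppose that we are given basic guards $C_1,\dots,C_N$ for $f$, each with at most $2n+1$ forms, together with their representations. Suppose that their regions cover the $y$-parts of all feasible points of* (BLP). *For fixed $n$, a case analysis for $f$ of bounded width can be computed in polynomial time.*

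*Proof.* We use the cylindrical decomposition of a hyperplane arrangement [16]. Let $\mathcal T_n=\bigcup_iC_i$. For $j=n,\dots,1$, solve each equation $t=0$, where $t\in\mathcal T_j$ involves $y_j$, as $y_j=\varphi(y_1,\dots,y_{j-1})$. Let $\Phi_j$ be the set of these functions $\varphi$. Let $\mathcal T_{j-1}$ consist of the other members of $\mathcal T_j$ and all differences of members of $\Phi_j$.

We define *cells* of level $j$ on which every member of $\mathcal T_j$ has constant sign. The only cell of level $0$ is $\mathbb R^n$. On a cell $D$ of level $j-1$, the distinct restrictions of the members of $\Phi_j$ are ordered, say $\varphi_1<\dots<\varphi_s$. Put $\varphi_0=-\infty$ and $\varphi_{s+1}=+\infty$. The children of $D$ are the sets
$$D\cap\{y_j=\varphi_i\}\quad(1\le i\le s),\qquad D\cap\{\varphi_i<y_j<\varphi_{i+1}\}\quad(0\le i\le s).$$
For fixed $n$, all cells can be computed in polynomial time. Each is described by at most $2n$ strict or weak inequalities.

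Scale these inequalities to have integer coefficients, and replace $t>0$ by $t-1\ge0$. This gives a guard $\hat D$ whose region lies in $D$. We obtain all the guards $\hat D$, from level $n$ down to level $0$.

A cell $D$ of level $n$ either lies in the region of some $C_i$ or is disjoint from all these regions.

In the first case, $\hat D\cup\{\bar t\}$ has an empty region for each $t\in C_i$, and so it is basic. Starting from $C_i$ and resolving on its forms one at a time gives $\hat D$.

In the second case, no feasible point lies over $D$. Apply Proposition 4.3 to $\hat D$ with $g=-1$. The relaxation at every leaf is empty, so the leaf guards are basic for $f$. Resolving up the tree gives $\hat D$.

Now suppose that the guards of all children of $D$ have been obtained. Let $t_i$ be the chosen positive multiple of $y_j-\varphi_i$ with integer coefficients. Put $V_i=\hat D\cup\{t_i-1\}$ for $i\ge1$, and $V_0=\hat D$. Then $V_s$ is the guard of the top child. Given $V_i$ with $i\ge1$, resolve it with the child guard $\hat D\cup\{t_i,-t_i\}$ on $t_i-1$. This gives $\hat D\cup\{t_i\}$. Resolve the result with the child guard $V_{i-1}\cup\{-t_i-1\}$ on $t_i$. This gives $V_{i-1}$. After $s$ rounds we have $\hat D$.

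At level $0$ the guard is empty. Every guard used has cardinality bounded in terms of $n$. ∎

**4.3. Proof of Theorem 2.2.** Representations (3.4) for a common guard can be added. Also, if a guard contains both $\eta$ and $-\eta$, then $\eta\ell$ has such a representation for every affine $\ell$. Indeed,

$$\eta\ell=\eta\,(\ell+M)+(-\eta)M,\tag{4.2}$$

where $M$ bounds $|\ell|$ on $R_0$. Forms in guards are tacitly scaled to have integer coefficients.

*Case 1.* Let $s(x,y)=h-Ax-Gy$ be the vector of slacks. For each set $I$ of $m$ linearly independent rows of $A$, define
$$x_I(y)=A_I^{-1}(h_I-G_Iy),\qquad \lambda_I(y)=-(A_I^T)^{-1}(Qy+c).$$
There are polynomially many such sets. Since $A_I^T\lambda_I(y)=-(Qy+c)$, the polynomial $f-\lambda_I^Ts_I$ does not depend on $x$. Therefore

$$f(x,y)=q_I(y)+\lambda_I(y)^Ts_I(x,y),\qquad q_I(y):=f(x_I(y),y).\tag{4.3}$$

Let $Y_I=\{y:(x_I(y),y)\in P,\ \lambda_I(y)\ge0\}$. This is a polytope, and $q_I\ge0$ on $Y_I\cap\mathbb Z^n$. For fixed $y$, minimizing $f$ over $x$ is a bounded LP. If it is feasible, it has a basis that is both primal and dual feasible. So the polytopes $Y_I$ cover the projection of $P$.

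Apply Proposition 4.2 to each pair $(Y_I,q_I)$. Let $B\subseteq Y_I$ be one of the monotone boxes, of dimension $d$. Extend its coordinates $\theta_i$ to affine functions on $\mathbb R^n$, and let $\eta_1=\dots=\eta_{n-d}=0$ define its affine hull. The guard $C_B=\{\theta_i,\,1-\theta_i,\,\pm\eta_j\}$ has $2n$ forms, and its region is $B$.

We check that $C_B$ is basic. In (4.1) we can write $q_i(\theta_i)=\theta_i(\alpha_i+\alpha_i'\theta_i)$, and the second factor is nonnegative on $[0,1]$. A quadratic that vanishes on the affine hull of $B$ is a sum of affine multiples of the $\eta_j$. Hence
$$q_I=q_I(p)+\sum_i\theta_i(\alpha_i+\alpha_i'\theta_i)+\sum_j\eta_j\ell_j$$
with affine $\ell_j$. By (4.2), $q_I$ has a representation (3.4).

Each component of $\lambda_I$ is nonnegative on $B$. By Farkas' lemma, it is a nonnegative combination of $1$ and the forms in $C_B$. The slacks are nonnegative on $R_0$, so $\lambda_I^Ts_I$ also has a representation (3.4). By (4.3), $C_B$ is basic for $f$. Propositions 4.4 and 3.4 complete this case.

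*Case 2.* Apply Proposition 4.3 with $C=\emptyset$ and $g=f$. The leaf guards are basic. Resolving up the tree gives a case analysis of bounded width, and Proposition 3.4 applies.

*Case 3.* For fixed $n$, the vertices of $\operatorname{conv}(P_y\cap\mathbb Z^n)$ can be listed in polynomial time [9, 21]. The simplices that they span cover $P_y\cap\mathbb Z^n$. Take one, with vertices $y^i$, barycentric coordinates $\lambda_i(y)$, and affine hull given by independent equations $\eta_j=0$. Since $f$ is affine in $y$ for fixed $x$,
$$f(x,y)=\sum_i\lambda_i(y)f(x,y^i)+\sum_j\eta_j(y)\ell_j(x)$$
with affine $\ell_j$. Each $f(x,y^i)$ is affine and nonnegative on $P_x$. By (4.2), the guard $\{\lambda_i,\pm\eta_j\}$ is basic. It has at most $2n+1$ forms, so Propositions 4.4 and 3.4 apply. ∎

*Remark 2.* The model in [19] also permits bilinear constraints. Theorem 2.2 does not extend to them unless NP = coNP. It is NP-complete to decide, for positive integers $\alpha_1,\alpha_2,\alpha_3$, whether $\alpha_1y_1^2+\alpha_2y_2=\alpha_3$ has a solution in nonnegative integers [25]. With $x=y_1$, this is a bounded problem with $m=1$, $n=2$, and one bilinear equation. Derivations of $-1\ge0$ of polynomial size would be efficiently checkable certificates of infeasibility.

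## 5. The products of bits are needed.

Let $b=2^k-1$, and consider

$$\min\{x_1y_2-x_2y_1:\ x=y,\ x\in[0,b]^2,\ y\in\{0,\dots,b\}^2\}.\tag{5.1}$$

The optimal value is $0$. Let $z$ and $z'$ be the bit vectors of $y_1$ and $y_2$. For this $b$, the relaxation of (B-BLP) already describes the convex hull of each expanded term [19, Corollary 3.5].

*Example 1.* In (Q-BLP), the $2k$ inequalities $z_i(y_2-x_2)\ge0$ and $z_i'(x_1-y_1)\ge0$ are elementary cuts. Their sum with weights $2^{i-1}$ is $x_1y_2-x_2y_1\ge0$.

For (B-BLP) we allow stronger steps. A *branch-and-cut proof* is a tree that branches on arbitrary splits of the integer variables and adds arbitrary split cuts at its nodes. Cuts may be used to derive later cuts. At each leaf, the relaxation must be empty or imply the claimed bound. The size is the number of nodes plus the number of cuts. Lower bounds for general branching are known for other families of instances [11, 17]. The one below concerns a single bilinear problem in which only $b$ varies.

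PROPOSITION 5.1. *For the formulation* (B-BLP) *of (5.1), every branch-and-cut proof of a lower bound $-\delta>-1$ has size $\Omega(2^{k/64}/k)$.*

*Proof.* Eliminate $x$ and $y$ using the equations. There remain $6k$ variables, among them $v_i=[x_2z_i]$ and $v_i'=[x_1z_i']$. We view each inequality as an affine function of these variables.

Every LP implication in the proof expresses its conclusion, or the constant $-1$, as a nonnegative combination of $O(k)$ available inequalities and the constant $1$. Let $\mathcal F$ consist of all these functions, the partial sums of these combinations, and both sides of every split. Then $N:=|\mathcal F|$ is $O(k)$ times the size of the proof.

Put $s=\lfloor k/2\rfloor$, and suppose that $N\le2^{s/32-1}$. We will assign truth values to the members of $\mathcal F$ that respect every step of the proof but make its conclusion false.

Let $Z$ be the set of the $2^s$ bit vectors whose $k-s$ lowest bits vanish, and write $y(z)=\sum_i2^{i-1}z_i$. The values of $y$ at distinct members of $Z$ differ by at least $2^s$. Let $p(z,z')$ be the feasible point with bits $z,z'\in Z$.

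For $f\in\mathcal F$, let $\rho_f$ be the least number such that $|f(p(z,z'))|\le\rho_f$ for at least a fraction $1/N$ of all pairs. Strict inequality holds for less than a fraction $1/N$. So some feasible point $p^*$ satisfies $|f(p^*)|\ge\rho_f$ for every $f\in\mathcal F$.

Fix $f$, and let $\alpha$ and $\alpha'$ be its coefficient vectors on $v$ and $v'$. Then
$$f(p(z,z'))=y(z')\,\alpha^Tz+y(z)\,\alpha'^Tz'+f_1(z)+f_2(z')$$
for some functions $f_1,f_2$. By the Cauchy–Schwarz inequality, there are distinct $z',z''\in Z$ for which
$$Z_f:=\{z\in Z:\ |f(p(z,z'))|\le\rho_f,\ |f(p(z,z''))|\le\rho_f\}$$
has density at least $N^{-2}-2^{-s}\ge1/(2N^2)$. Define
$$\lambda_f=-\frac{\alpha'^T(z''-z')}{y(z''-z')}.$$
The difference $f(p(z,z''))-f(p(z,z'))$ equals $y(z''-z')\,(\alpha^Tz-\lambda_fy(z))$ plus a constant. It follows that

$$|\alpha^Td-\lambda_fy(d)|\le4\rho_f2^{-s}\qquad\text{for all }d\in Z_f-Z_f.\tag{5.2}$$

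Let $\eta=8\cdot4^{-s}$. If $f(p^*)\ne0$, the numbers $\gamma\in[1,2]$ with $|f(p^*)+\gamma\lambda_f|\le\eta|f(p^*)|$ form a set of length at most $8\eta$. Since $8\eta N<1$, we can fix $\gamma\in[1,2]$ outside all these sets. Call $f$ *true* if $f(p^*)+\gamma\lambda_f\ge0$.

*Claim 1.* For any three members of $\mathcal F$, there is a point that differs from $p^*$ only in $v$ and at which exactly the true ones among the three are nonnegative.

Let $Z_1,Z_2,Z_3$ be their sets $Z_f$. Since $2^{3/16}<8/7$, we have
$$|Z_1||Z_2||Z_3|\ge8^s/(8N^6)>7^s.$$
The map $(z^1,z^2,z^3)\mapsto(z^1-z^2,z^1-z^3)$ takes at most seven values in each of the $s$ free coordinates. So two triples have the same image. Their difference gives a nonzero vector $d$ that lies in all three sets $Z_i-Z_i$.

Add $\gamma d/y(d)$ to the $v$-part of $p^*$. By (5.2), the value of each of the three functions $f$ at the new point differs from $f(p^*)+\gamma\lambda_f$ by at most $4\gamma\rho_f4^{-s}\le\eta|f(p^*)|$. This error is zero if $f(p^*)=0$. Otherwise it cannot change the sign, by the choice of $\gamma$. ⋄

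No constraint of (B-BLP) for (5.1) involves both $v$ and $v'$. A constraint without $v'$ has $\lambda_f=0$, and so it is true. A constraint without $v$ is true by Claim 1. Likewise, $1$ is true, $-1$ is false, and one side of each split is true.

Claim 1, applied to successive partial sums, shows that each LP implication preserves truth. So a split cut derived from true inequalities is true. Following the true side of each branching, we reach a leaf whose inequalities are all true. Its conclusion cannot be $-1$. Hence the function
$$f=\delta+\sum_i2^{i-1}(v_i'-v_i)$$
is true. But $f(p^*)=\delta$ and $\lambda_f=-1$, and $\delta-\gamma<0$. This contradiction shows that $N>2^{s/32-1}$. ∎

## 6. Conclusion.

For bounded mixed integer bilinear problems with linear constraints and a fixed number of variables, binary expansion followed by elementary 0-1 cuts gives optimality proofs of polynomial size, provided that the products of bits are in the formulation. Without these products, general branch-and-cut can need exponentially many steps on four original variables. With bilinear constraints, no such theorem holds unless NP = coNP.

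The polynomial in Theorem 2.2 has a degree that grows quickly with $n$, and we have made no computational tests. Our cuts are constructed from the target inequality, and not by separating successive LP optima. We do not know whether a natural separation rule on (Q-BLP) terminates after polynomially many cuts in fixed dimension.

## REFERENCES

[1] M. Aprile, M. Conforti, and M. Di Summa, *Binary extended formulations and sequential convexification*, arXiv:2106.00354, 2021.

[2] C. Ari and R. Hildebrand, *Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization*, arXiv:2609.17889, 2026.

[3] E. Balas, S. Ceria, and G. Cornuéjols, *A lift-and-project cutting plane algorithm for mixed 0-1 programs*, Mathematical Programming, 58 (1993), pp. 295–324.

[4] A. Basu, M. Conforti, M. Di Summa, and H. Jiang, *Split cuts in the plane*, SIAM Journal on Optimization, 31 (2021), pp. 331–347.

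[5] A. Bhardwaj and V. Narayanan, *Split cuts in fixed integer dimensions*, arXiv:2611.02169, and *A polynomial bound on split rank*, arXiv:2611.16231, 2026.

[6] P. Bonami and F. Margot, *Cut generation through binarization*, Mathematical Programming, 154 (2015), pp. 197–223.

[7] E. Boros and P.L. Hammer, *Cut-polytopes, Boolean quadric polytopes and nonnegative quadratic pseudo-Boolean functions*, Mathematics of Operations Research, 18 (1993), pp. 245–253.

[8] W. Cook, C.R. Coullard, and Gy. Turán, *On the complexity of cutting-plane proofs*, Discrete Applied Mathematics, 18 (1987), pp. 25–38.

[9] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid, *On integer points in polyhedra*, Combinatorica, 12 (1992), pp. 27–37.

[10] W. Cook, R. Kannan, and A. Schrijver, *Chvátal closures for mixed integer programming problems*, Mathematical Programming, 47 (1990), pp. 155–174.

[11] D. Dadush and S. Tiwari, *On the complexity of branching proofs*, arXiv:2006.04124, 2020.

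[12] S. Dash, O. Günlük, and R. Hildebrand, *Binary extended formulations*, arXiv:1801.01208, 2018.

[13] A. Del Pia, *An approximation algorithm for indefinite mixed integer quadratic programming*, Mathematical Programming, 201 (2023), pp. 263–293.

[14] A. Del Pia, *Two-stage mixed-integer quadratic programming in polynomial time*, arXiv:2611.14837, 2026.

[15] A. Del Pia and R. Weismantel, *Integer quadratic programming in the plane*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2014.

[16] D. Dobkin and R.J. Lipton, *Multidimensional searching problems*, SIAM Journal on Computing, 5 (1976), pp. 181–186.

[17] M. Gläser and M.E. Pfetsch, *Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation*, arXiv:2308.04320, 2023.

[18] D. Grigoriev, E.A. Hirsch, and D.V. Pasechnik, *Complexity of semialgebraic proofs*, Moscow Mathematical Journal, 2 (2002), pp. 647–679.

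[19] A. Gupte, S. Ahmed, M.S. Cheon, and S. Dey, *Solving mixed integer bilinear problems using MILP formulations*, SIAM Journal on Optimization, 23 (2013), pp. 721–744.

[20] K.A. Hansen and V.V. Podolskii, *Exact threshold circuits*, in Proceedings of the IEEE Conference on Computational Complexity, 2010.

[21] M. Hartmann, *Cutting Planes and the Complexity of the Integer Hull*, PhD thesis, Cornell University, 1989.

[22] R. Hildebrand, R. Weismantel, and K. Zemmer, *An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra*, in Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2016.

[23] H.W. Lenstra, Jr., *Integer programming with a fixed number of variables*, Mathematics of Operations Research, 8 (1983), pp. 538–548.

[24] L. Lovász and A. Schrijver, *Cones of matrices and set-functions and 0-1 optimization*, SIAM Journal on Optimization, 1 (1991), pp. 166–190.

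[25] K.L. Manders and L. Adleman, *NP-complete decision problems for binary quadratics*, Journal of Computer and System Sciences, 16 (1978), pp. 168–184.

[26] G.P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems*, Mathematical Programming, 10 (1976), pp. 147–175.

[27] J.H. Owen and S. Mehrotra, *On the value of binary expansions for general mixed-integer linear programs*, Operations Research, 50 (2002), pp. 810–819.
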